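\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Bismut--Elworthy--Li score estimation at a cost\\ independent of dimension and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
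Sun, Nguyen, Jiang, Chu and Li express the score of an SDE at a query point as a ratio of Feynman--Kac expectations. The variance of their estimator can grow exponentially in the dimension and in time. We remove both exponentials for divergence-free drifts on $\T^d$ with additive noise, when the drift and the initial log-density couple only nearby coordinates along a ring. This class contains their generalized ABC flow. We represent the density and its gradient exactly by a pair of random variables with overlap factor at most $e$, which can be simulated at polynomial cost. A localized version estimates any score component, at any point and any time $t\ge1$, with root-mean-square error $\varepsilon$ at cost $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$, uniformly in $d$ and $t$. No log-concavity, weak interaction or large noise is assumed. We also prove that the score decays at the sharp exponential rate, uniformly in $d$. For drifts that are not divergence-free, the cost bounds hold with a time-dependent constant.
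\end{abstract}

\section{Introduction}

To reverse a diffusion with density $p(t,\cdot)$, one needs its score
\[
\bs(t,\bx)=\nabla_{\bx}\log p(t,\bx).
\]
The score is usually fitted along simulated trajectories \cite{song}, which gives little control at points that those trajectories seldom visit. Sun, Nguyen, Jiang, Chu and Li \cite{sun} showed how to compute it at a prescribed point. They apply the Bismut--Elworthy--Li (BEL) formula \cite{bismut,el} to the reverse diffusion of \cite{mss} and obtain a payoff $G$ and a weight $\bH$ with
\begin{equation}\label{eq:source}
p(t,\bx)=\E[G],\qquad \nabla_{\bx}p(t,\bx)=\E[G\bH].
\end{equation}
The resulting ratio estimates, called BEL anchors, serve as training labels.

The asymptotic variance of an anchor is the product of the overlap factor $R_2=\E[G^2]/\E[G]^2$ and a tilted second moment of the weight \cite[Section~2.2]{sun}. Both can be large. The first is exponential in $d$ even for product initial data. The second involves the tangent flow, which can grow exponentially in $t$. To moderate these effects, \cite{sun} recommends divergence-free flows on the torus and uses a nearest-neighbour generalization of the ABC flow. The exponential dependence remains, and a staged estimator for high dimensions is left there as future work.

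In this work we construct such an estimator for drifts and initial log-densities of finite range. Theorem~\ref{thm:main} gives a new pair satisfying \eqref{eq:source} exactly, with $R_2\le e$ and with variance bounded uniformly in $d$, $\bx$ and $t\ge1$. For divergence-free drifts one sample costs $d^2$ times a polynomial in $t+\log d$. Theorem~\ref{thm:free} then removes $d$ and $t$ from the cost of one score component, keeping the Monte Carlo rate up to logarithms. The main difficulty is that at time $t$ a coordinate has interacted with order $t$ others, so cutting the system in two can change the payoff by a factor $e^{Ct}$. We show that a cut shaped to follow the light cone changes the relevant conditional expectations only by a polynomial factor.

Other Malliavin and kernel formulas give the score as a conditional expectation given the endpoint \cite{mirafzali,pidstrigach,ni}. Ni \cite{ni} avoids the growth of the tangent flow, and our weight is of his kernel type. This does not address the conditioning, which here appears as the overlap factor. Running a particle filter along the coordinates is an idea of Beskos et al.\ \cite{beskos}; see also \cite{naesseth}. The stability results of \cite{beskos} concern product models and a Markov model with an assumed uniform mixing bound. We prove a bound of this kind for the SDE. Spatial localization has been justified for weakly interacting filters \cite{rvh}, and for scores of strongly log-concave fields under Ornstein--Uhlenbeck noising \cite{gottwald}. The related Gibbs property of interacting diffusions is obtained in \cite{dr,rrr} for short times or weak interactions. Our locality estimate needs none of these conditions, but it uses the one-dimensional arrangement of the coordinates. Finally, $\log p$ solves a gradient-dependent semilinear heat equation, and Beretti et al.\ \cite{beretti} recently solved a class of such equations in $O(d^2\varepsilon^{-7})$ operations. They fix the horizon and require initial data that are bounded and Euclidean-Lipschitz uniformly in $d$. Here $\log p_0$ has size of order $d$, so their theorem does not apply.

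The identity \eqref{eq:source} holds more generally than our results. It allows multiplicative noise and imposes no structure on $p_0$. Some structure is necessary for polynomial cost (Proposition~\ref{prop:lower}). Our class contains the drift used for score learning in \cite{sun}, and Corollary~\ref{cor:mix} covers Gaussian mixtures and kernel density estimates.

\section{Methodology}

\subsection{Setting and a local BEL weight}

Let $\T=\mathbb{R}/2\pi\Z$ and consider
\begin{equation}\label{eq:sde}
d\mathbf{X}_t=\bff(t,\mathbf{X}_t)\,dt+d\bW_t,\qquad \mathbf{X}_0\sim p_0,
\end{equation}
on $\T^d$. Noise $\sigma\,d\bW_t$ with constant $\sigma>0$ reduces to this case by rescaling time. Coordinates are indexed by \emph{sites} in $\Z_d=\Z/d\Z$, with cyclic distance $|i-j|$. An \emph{arc} is a set of consecutive sites, possibly empty or all of $\Z_d$. Distances on $\T$ are geodesic. Fix an integer $r\ge1$ and numbers $L\ge1$ and $\alpha\in(0,1]$. We assume the following.

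\begin{itemize}
\item[(A1)] The drift is smooth. Each $f_j$ depends on $\bx$ only through the $x_k$ with $|k-j|\le r$, and its spatial partial derivatives of order at most three are bounded by $L$.
\item[(A2)] We have $p_0=\exp\sum_jV_j$, where $V_j$ depends only on the $x_k$ with $|k-j|\le r$, $V_j(\mathbf{0})=0$, and $|V_j(\bx)-V_j(\by)|\le L\|\bx-\by\|_\infty^\alpha$.
\end{itemize}
A constant factor does not affect the score, so $p_0$ need not be normalized. The letters $C,C_0,C_1,\dots$ denote constants, including exponents, that \emph{depend only on $r,L,\alpha$}. The value of $C$ may change from line to line. Put
\[
\Lambda_t=\begin{cases}1,&\text{if }\nabla\cdot\bff\equiv0,\\(1+t)^2,&\text{otherwise.}\end{cases}
\]

As in the analysis of \cite{sun}, paths are simulated exactly. Integrating $n$ coordinates over $[0,t]$ along a given noise, together with their local path integrals, costs $n(1+t)$. Drawing a scalar Brownian path costs $1+t$. Arithmetic operations, uniform draws and evaluations of a $V_j$ cost one.

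Fix $t>0$ and $\bx\in\T^d$. The auxiliary process is
\begin{equation}\label{eq:aux}
d\bY_s=-\bff(t-s,\bY_s)\,ds+d\bW_s,\qquad \bY_0=\bx,\quad 0\le s\le t.
\end{equation}
Since the noise is additive, $\bY$ is defined for every continuous noise path. Set $c_j=0$ if $\bff$ is divergence-free, and $c_j=-\partial_jf_j$ otherwise. In both cases $c:=\sum_jc_j=-\nabla\cdot\bff$. For $A\subset\Z_d$ define
\[
\phi_j=V_j(\bY_t)+\int_0^tc_j(t-s,\bY_s)\,ds,\qquad
G_A=\exp\sum_{j\in A}\phi_j,\qquad v_A(t,\bx)=\E[G_A],
\]
and let $\Q_A[F]=\E[G_AF]/\E[G_A]$. By the Feynman--Kac formula, $v_A$ is the positive solution, smooth for $t>0$, of
\begin{equation}\label{eq:pde}
\partial_tv=\tfrac12\Delta v-\bff\cdot\nabla v+c_Av,\qquad v(0,\cdot)=\exp\sum_{j\in A}V_j,\qquad c_A=\sum_{j\in A}c_j .
\end{equation}
For $A=\Z_d$ this is the Fokker--Planck equation. Thus $v_{\Z_d}=p$, and $G=G_{\Z_d}$ is the payoff of \cite{sun}.

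With $\delta=(1\wedge t)/2$, we use from now on the weight $\bH$ with components
\begin{equation}\label{eq:weight}
H_i=\frac{W^i_\delta}{\delta}-\int_0^\delta\Bigl(1-\frac s\delta\Bigr)\partial_i\bff(t-s,\bY_s)\cdot d\bW_s+\int_0^\delta\Bigl(1-\frac s\delta\Bigr)\partial_ic(t-s,\bY_s)\,ds .
\end{equation}
Weights of this form, with no tangent process, are known from coupling by change of measure \cite{atw} and from \cite{ni}. What we need is a uniform bound under the tilted measure. It is proved in Appendix~\ref{app:weight}.

\begin{proposition}\label{prop:weight}
If $A$ contains all sites within distance $r$ of $i$, then
\[
\partial_i\log v_A(t,\bx)=\Q_A[H_i],\qquad \Q_A[H_i^2]\le C/\delta .
\]
\end{proposition}

\subsection{Probabilistic representation of the score}\label{sec:sweep}

We draw the noise one site at a time and resample in between. Let $A$ be an arc, with sites relabelled $1,\dots,n$, and let $\ell$ be an integer with
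\begin{equation}\label{eq:ell}
\ell\ge C_0(1+t+\log|A|).
\end{equation}
Put $K_\ell=\lceil e^{C_1(\Lambda_t+\log\ell)}\rceil$. The constants $C_0$ and $C_1$ are chosen in the proofs.

\paragraph{Windows.}
Let $\bY^{[j]}$ solve \eqref{eq:aux} at the sites within distance $\ell$ of $j$, with all other coordinates held at their initial values. Define $\phi_j^\ell$ and $H_j^\ell$ by substituting $\bY^{[j]}$ for $\bY$ in $\phi_j$ and $H_j$. They depend only on the noise within distance $\ell$ of $j$. Define $G_A^\ell$ and $\Q_A^\ell$ from the $\phi_j^\ell$ as before.

\paragraph{Early and late noise.}
Let $\tau=\min(t,4\log\ell)$ if $\bff$ is divergence-free, and $\tau=t$ otherwise. Let $\xi_j$ be the path of $W^j$ on $[0,t-\tau]$, and let $\eta_j$ be its increment path on $[t-\tau,t]$. For an arc $I\subset A$, let $\bar G_I$ be $G_I^\ell$ evaluated with $\eta_j=0$ for all $j\notin I$. Thus
\begin{equation}\label{eq:dep}
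\bar G_I\text{ depends only on }\eta_I\text{ and on the }\xi_j\text{ with }\dist(j,I)\le\ell .
\end{equation}

\paragraph{The sweep.}
Put $\Gamma_0=1$ and $\Gamma_k=\bar G_{\{1,\dots,k\}}$ for $1\le k\le n$. The \emph{full sweep} has $A=\Z_d$ and target $(\Gamma_{n+1},F)=(G,\bH)$. The \emph{local sweep} at $i\in A$ has target $(\Gamma_{n+1},F)=(G_A^\ell,H_i^\ell)$.

For $k\le n$, the block $\zeta_k$ consists of $\eta_k$ and those $\xi_j$ with $|j-k|\le\ell$ that belong to no earlier block. The early noise is therefore drawn $\ell$ sites ahead of the late noise. The last block $\zeta_{n+1}$, possibly empty, is the remaining noise on which the target depends. Let $g_k=\Gamma_k/\Gamma_{k-1}$, a function of $\zeta_1,\dots,\zeta_k$, and let $N=(n+1)K_\ell$.
\begin{enumerate}
\item Generation $1$ consists of $N$ independent copies of $\zeta_1$.
\item For $k=1,\dots,n$, each of the $N$ particles of generation $k+1$ independently chooses a parent in generation $k$, with probability proportional to $g_k$, and appends a fresh copy of $\zeta_{k+1}$.
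\item With $\pi_k$ the empirical measure of generation $k$, return
\begin{equation}\label{eq:output}
\widehat G=\prod_{k=1}^{n+1}\pi_k(g_k),\qquad \widehat F=\frac{\pi_{n+1}(g_{n+1}F)}{\pi_{n+1}(g_{n+1})}.
\end{equation}
\end{enumerate}

\begin{theorem}[BEL representation with bounded overlap]\label{thm:main}
Assume (A1) and (A2). For all $d$, $t>0$ and $\bx\in\T^d$, the output $(\widehat G,\widehat\bH)$ of the full sweep satisfies
\begin{equation}\label{eq:rep}
p(t,\bx)=\E[\widehat G],\qquad \nabla_{\bx}p(t,\bx)=\E[\widehat G\,\widehat\bH],
\end{equation}
and
\begin{equation}\label{eq:mom}
\frac{\E[\widehat G^2]}{\E[\widehat G]^2}\le e,\qquad
\max_i\frac{\E[\widehat G^2\widehat H_i^2]}{\E[\widehat G]^2}\le B_t^2:=\frac{C}{1\wedge t}.
\end{equation}
With the smallest $\ell$ allowed by \eqref{eq:ell}, one sweep costs at most $e^{C\Lambda_t}d^2(2+t+\log d)^C$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

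\subsection{Error and cost of the score estimator}

The bounds \eqref{eq:mom} give a finite-sample estimate in place of the central limit theorem of \cite{sun}.

\begin{corollary}\label{cor:mse}
Run $M$ independent full sweeps, and let $\widehat s_i$ be the projection of $\sum_k\widehat G^{(k)}\widehat H_i^{(k)}/\sum_k\widehat G^{(k)}$ onto $[-B_t,B_t]$. Then, for all $M\ge1$ and all $i$,
\[
\E\bigl|\widehat s_i-s_i(t,\bx)\bigr|^2\le\frac{C}{(1\wedge t)M}.
\]
\end{corollary}

Local sweeps remove the dimension from the cost as well.

\begin{theorem}[Dimension-free anchors]\label{thm:free}
Assume (A1) and (A2). For all $d$, $t>0$, $\bx\in\T^d$, $i\in\Z_d$ and $\varepsilon\in(0,1)$, there is an estimator $\widehat s_i$ with
\[
\E\bigl|\widehat s_i-s_i(t,\bx)\bigr|^2\le\frac{\varepsilon^2}{1\wedge t}
\qquad\text{and cost at most}\qquad e^{C\Lambda_t}\,\varepsilon^{-2}\log^C(e/\varepsilon).
\]
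In particular, for a divergence-free drift the cost is at most $C\varepsilon^{-2}\log^C(e/\varepsilon)$, uniformly in $d$, $t$ and $\bx$.
\end{theorem}

All $d$ components can thus be estimated to this accuracy at a cost linear in $d$. The two proofs are in Appendices~\ref{app:main} and~\ref{app:free}.

\section{Variance analysis and implementation}

\subsection{Cutting the payoff}

For positive functions of the noise, write $U\asymp U'$ if
\[
|\log U-\log U'|\le C(\Lambda_t+\log\ell)\quad\text{for every continuous noise path.}
\]
In the divergence-free case, this means that $U$ and $U'$ agree up to a power of $\ell$. Every argument below chains only a bounded number of such comparisons. The next proposition is the key estimate, and it is proved in Appendix~\ref{app:cut}.

\begin{proposition}\label{prop:cut}
Assume \eqref{eq:ell}, and let $I\subset A$ be an arc.
\begin{itemize}
\item[(a)] $G_I\asymp G_I^\ell\asymp\bar G_I$. If $I$ is a single site, all three are $\asymp1$.
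\item[(b)] If $|I|\le4\ell$, there is a deterministic $z_I>0$ such that $\E_{\eta_I}[\bar G_I]\asymp z_I$. Here $\E_{\eta_I}$ integrates over $\eta_I$ only.
\end{itemize}
\end{proposition}

Part (a) holds because the late noise has only time $\tau$ in which to spread. Part (b) holds because time $4\log\ell$ is enough for a divergence-free system of $4\ell$ coordinates to forget its starting point. Averaging over the late noise therefore hides the early noise on an arc wider than the light cone.

\subsection{Locality and decay of the score}

Fix a site $i$ and put
\[
m_\ell=6\ell^2K_\ell,\qquad A(\ell)=\{j:|j-i|\le m_\ell\},\qquad s_i^\ell=\Q^\ell_{A(\ell)}[H_i^\ell].
\]
The number $s_i^\ell$ is what the local sweep on $A(\ell)$ estimates.

\begin{proposition}[Locality]\label{prop:local}
There is $C_2$ such that every integer $\ell\ge C_2(t+\Lambda_t)$ satisfies \eqref{eq:ell} for $A(\ell)$, and
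\[
|s_i(t,\bx)-s_i^\ell|\le C\delta^{-1/2}e^{-\alpha\ell/2}.
\]
\end{proposition}

For a divergence-free drift, $m_\ell$ is polynomial in $\ell$. The score is then exponentially close to that of a system whose dimension is polynomial in $t$, which leads to the following result.

\begin{theorem}[Dimension-free decay]\label{thm:decay}
Assume (A1), (A2) and $\nabla\cdot\bff\equiv0$. Then
\[
\sup_{\bx\in\T^d}\max_i|s_i(t,\bx)|\le C\,t^Ce^{-t/2}\qquad\text{for all }d\text{ and all }t\ge1 .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:local} and~\ref{app:decay}. The rate $1/2$ is sharp: for $\bff=\mathbf{0}$ and $p_0\propto\prod_j(2+\sin x_j)$ one has $s_i(t,\mathbf{0})=e^{-t/2}/2$.

\subsection{Examples and the need for structure}

The example just given shows that the estimator of \cite{sun} needs exponentially many paths within our class. Its overlap factor at $\bx=\mathbf{0}$ is
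\[
R_2=\Bigl(1+\frac{1-e^{-2t}}8\Bigr)^d,
\]
and the asymptotic variance of each component contains $d-1$ of these factors.

The generalized ABC drift $f_j=\sin x_{j-1}+\cos x_{j+1}$, $d\ge3$, is divergence-free and satisfies (A1) with $r=1$ and $L=2$. A wrapped isotropic Gaussian satisfies (A2), with $L$ depending only on its variance. Mixtures of these, including Gaussian kernel density estimates, are treated one component at a time.

\begin{corollary}[Mixtures]\label{cor:mix}
Let $p_0$ be a given positive combination of $S$ functions satisfying (A2). Then Theorem~\ref{thm:main} and Corollary~\ref{cor:mse} hold with the cost multiplied by $S$, and Theorem~\ref{thm:decay} holds unchanged. For a divergence-free drift, all $d$ score components can be estimated, each with mean squared error at most $\varepsilon^2/(1\wedge t)$, at total cost $CSd^2\varepsilon^{-2}\log^C(ed/\varepsilon)$, uniformly in $t$.
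\end{corollary}

A standard hidden-bump argument shows that regularity cannot replace the structure in (A2).

\begin{proposition}\label{prop:lower}
Let $\bff=\mathbf{0}$. There are absolute constants $\gamma,L'>0$ such that the following holds for large $d$. Every randomized algorithm that accesses $p_0$ through at most $e^{\gamma d}$ point evaluations has root-mean-square error at least $1/8$ for $s_1(1,\mathbf{0})$, for some density whose logarithm is $L'$-Lipschitz in each coordinate.
\end{proposition}

Both statements are proved in Appendix~\ref{app:rest}.

\section{Conclusion}

For divergence-free systems of finite range on a ring, BEL anchors need not deteriorate with dimension or time. In particular, no comparison between the Lyapunov exponent and the mixing rate is required. The strength of the drift affects only the constants and the degrees of the polynomial and logarithmic factors.

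We have not optimized these constants. They can be very large for small noise or narrow initial data, and we make no claim about practical running times. Time discretization, multiplicative noise and interactions on higher-dimensional lattices are not treated.

\appendix

\section{Probability preliminaries}

We write $\osc g=\sup g-\inf g$ and $a=(2r+1)Le^r$. The uniform probability measure on a torus is denoted by $\mu$.

\subsection{The light cone}

The following is a pathwise bound of Lieb--Robinson type \cite{lr}.

\begin{lemma}\label{lem:cone}
Let $\bY,\bY'$ be continuous paths in $\T^d$ on a time interval of length $T$, and let $D\subset\Z_d$. Suppose that for each $k\in D$ both paths satisfy the $k$th equation of \eqref{eq:aux}, with the same noise and the same initial $k$th coordinate. Then, throughout the interval and for every $j$,
\begin{align}
|Y^j_s-Y'^j_s|&\le\pi\min\{1,e^{aT-\dist(j,D^c)}\},\label{eq:cone}\\
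|V_j(\bY_s)-V_j(\bY'_s)|+|c_j(t-s,\bY_s)-c_j(t-s,\bY'_s)|&\le C\min\{1,e^{\alpha(aT-\dist(j,D^c))}\}.\label{eq:cone2}
\end{align}
\end{lemma}

\begin{proof}
If $D^c$ is empty, the paths coincide. Otherwise let the interval start at $0$, and put $e_k=|Y^k-Y'^k|\le\pi$. For $k\in D$ we have $e_k(s)\le L\sum_{|j-k|\le r}\int_0^se_j$. Hence $E(s)=\max_ke^{\dist(k,D^c)}e_k(s)$ satisfies $E(s)\le\pi+a\int_0^sE$, and Gronwall's inequality gives \eqref{eq:cone}. The functions $V_j$ and $c_j$ are $\alpha$-H\"older and have range $r$, which gives \eqref{eq:cone2}.
\end{proof}

Take for $D$ the window of radius $\ell$ around $j$. This gives $|\phi_j-\phi_j^\ell|\le C(1+t)e^{\alpha(at-\ell)}$. We fix $C_0\ge2r$ so large that \eqref{eq:ell} implies
\begin{equation}\label{eq:trunc}
\sum_{j\in A}|\phi_j-\phi_j^\ell|\le e^{-\alpha\ell/2}\qquad\text{for every continuous noise path.}
\end{equation}

\subsection{Mixing of a divergence-free block}

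Let $\bff$ be divergence-free and let $I$ be an arc. Define a field $\bff^I$ on $\T^I$ by $f_k^I=\int f_k\,d\mu(\bx_{I^c})$ for $k\in I$. It obeys the range and derivative bounds of (A1), and $f_k^I=f_k$ when $\dist(k,I^c)>r$. It is divergence-free, because
\[
\sum_{k\in I}\partial_kf_k^I=-\sum_{k\notin I}\int\partial_kf_k\,d\mu(\bx_{I^c})=0 .
\]

\begin{lemma}\label{lem:mix}
Let $n=|I|$, and let $v>0$ solve $\partial_sv=\frac12\Delta v-\bff^I\cdot\nabla v$ on $\T^I$ with $v(0,\cdot)=g$. Suppose that $|\log g(\by)-\log g(\by')|\le nL\|\by-\by'\|_\infty^\alpha$. Then
\[
\osc\log v(T,\cdot)\le CnTe^{-T/2}\qquad(T\ge2).
\]
\end{lemma}

\begin{proof}
We use forward and reverse hypercontractivity \cite{gross,borell}. The logarithmic Sobolev inequality on the circle \cite{weissler} tensorizes. It states that a probability measure $\nu$ on $\T^I$ with smooth positive density has relative entropy
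\[
\mathrm{Ent}(\nu|\mu)\le\frac12\int\Bigl|\nabla\log\frac{d\nu}{d\mu}\Bigr|^2d\nu .
\]
Write $\|v\|_q=(\int v^qd\mu)^{1/q}$ for $q\neq0$, extended continuously to $q=0$. Let $q=q(s)$ solve $q'=q-1$, and let $\nu$ be proportional to $v^q\mu$. The drift term integrates to zero, so for $q\ne0$,
\[
\frac{d}{ds}\log\|v(s)\|_{q(s)}=(q-1)\Bigl[\frac{\mathrm{Ent}(\nu|\mu)}{q^2}-\frac12\int|\nabla\log v|^2d\nu\Bigr].
\]
The bracket is nonpositive. The norm is therefore nonincreasing when $q>1$ and nondecreasing when $q<1$.

Take $\lambda=e^{-T/2}$ and $q(0)=1\pm\lambda$. Then $q(T)=q_\pm:=1\pm1/\lambda$, where $q_-<0$ and $|q_\pm|\ge1/(2\lambda)$. We obtain
\begin{equation}\label{eq:hyper}
\log\frac{\|v(T)\|_{q_+}}{\|v(T)\|_{q_-}}\le\log\frac{\|g\|_{1+\lambda}}{\|g\|_{1-\lambda}}\le2\lambda\osc\log g\le Cn\lambda .
\end{equation}
For the middle inequality, normalize $\inf g=1$ and use $\int g^{1+\lambda}d\mu\le(\sup g)^{2\lambda}\int g^{1-\lambda}d\mu$.

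It remains to compare these norms with the extreme values. Two solutions of the auxiliary equation with the same noise separate by at most a factor $e^{aT}$ in $\|\cdot\|_\infty$. Put $h=e^{-aT}\lambda^{1/\alpha}$. By the Feynman--Kac formula, $\log v(T,\cdot)$ differs from its value at any given point by at most $nL\lambda$ on the cube of radius $h$ around that point. This cube has measure $(h/\pi)^n$. Centering it at a maximum and at a minimum gives
\[
\max\Bigl\{\log\frac{\max v(T)}{\|v(T)\|_{q_+}},\ \log\frac{\|v(T)\|_{q_-}}{\min v(T)}\Bigr\}\le nL\lambda+2n\lambda\log\frac\pi h\le CnT\lambda .
\]
Combine this with \eqref{eq:hyper}.
\end{proof}

\subsection{Particle estimates}

The next lemma is a standard type of bound; see \cite{cdg,alv}. We include the proof because $F$ is unbounded.

\begin{lemma}\label{lem:smc}
In the sweep of Section~\ref{sec:sweep}, suppose that the functions
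\[
h_k=\E[\Gamma_{n+1}\mid\zeta_1,\dots,\zeta_k]/\Gamma_{k-1},\qquad 1\le k\le n+1,
\]
satisfy $\sup h_k\le K_\ell\inf h_k$. Put $Z=\E[\Gamma_{n+1}]$. Then, for every scalar $F$ with $\E[\Gamma_{n+1}F^2]<\infty$,
\[
\E[\widehat G\widehat F]=\E[\Gamma_{n+1}F],\qquad \E[\widehat G^2\widehat F^2]\le e\,Z\,\E[\Gamma_{n+1}F^2].
\]
In particular, $\E[\widehat G]=Z$ and $\E[\widehat G^2]\le eZ^2$.
\end{lemma}

\begin{proof}
For integrable $\psi\ge0$ put $\psi_k=\E[\Gamma_{n+1}\psi\mid\zeta_1,\dots,\zeta_k]/\Gamma_{k-1}$ and
\[
Z_k=\prod_{j\le k}\pi_j(g_j),\qquad U_k(\psi)=Z_{k-1}\pi_k(\psi_k),\qquad U_0(\psi)=\E[\Gamma_{n+1}\psi].
\]
Given the earlier generations, the particles of generation $k$ are independent with a common law $\Phi_k$. For $k\ge2$, the sampling rule and the tower property give $\Phi_k(\psi_k)=\pi_{k-1}(\psi_{k-1})/\pi_{k-1}(g_{k-1})$. Thus $Z_{k-1}\Phi_k(\psi_k)=U_{k-1}(\psi)$, and this also holds for $k=1$. Hence $U_k(\psi)$ is a martingale. Since $U_{n+1}(F)=\widehat G\widehat F$, the first identity follows by linearity.

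The conditional expectation of $U_k(1)U_k(\psi)$ given the earlier generations is
\[
Z_{k-1}^2\Bigl[\Bigl(1-\frac1N\Bigr)\Phi_k(h_k)\Phi_k(\psi_k)+\frac1N\Phi_k(h_k\psi_k)\Bigr]\le\Bigl(1+\frac{K_\ell}N\Bigr)U_{k-1}(1)U_{k-1}(\psi),
\]
because $h_k\le K_\ell\Phi_k(h_k)$. Iterating, with $N=(n+1)K_\ell$, gives $\E[U_{n+1}(1)U_{n+1}(\psi)]\le eZ\,\E[\Gamma_{n+1}\psi]$. Finally, $\widehat G^2\widehat F^2\le U_{n+1}(1)U_{n+1}(F^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\widehat G>0$ have mean $Z$, and suppose that $\E[\widehat G^2]\le eZ^2$ and $\E[\widehat G^2\widehat F^2]\le B^2Z^2$. Put $\theta=\E[\widehat G\widehat F]/Z$. The ratio estimator of $\theta$ from $M$ independent copies, projected onto $[-B,B]$, has mean squared error at most $60B^2/M$.
\end{lemma}

\begin{proof}
We have $|\theta|\le B$, so the projection does not increase the error. The variable $\widehat G(\widehat F-\theta)$ is centered, with second moment at most $2(1+e)B^2Z^2$. The event that the sample mean of $\widehat G$ is at least $Z/2$ therefore contributes at most $8(1+e)B^2/M$. By Chebyshev's inequality its complement has probability at most $4(e-1)/M$, and there the squared error is at most $4B^2$.
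\end{proof}

\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:weight}}\label{app:weight}

Write $u=\log v_A$, and use subscripts on $u$ for spatial derivatives. By \eqref{eq:pde},
\begin{equation}\label{eq:hj}
\partial_tu=\tfrac12\Delta u+\tfrac12|\nabla u|^2-\bff\cdot\nabla u+c_A .
\end{equation}

\paragraph{Step 1: a uniform gradient bound.}
We show that, for every $A$,
\begin{equation}\label{eq:grad}
|u_j(t,\bx)|\le C(1\wedge t)^{-1/2}\qquad\text{for all }j,t,\bx .
\end{equation}
The argument is a coordinatewise form of the classical one-sided Hessian estimate; compare \cite{hamilton}. Put $\kappa(t)=\max_{k,\bx}(-u_{kk}(t,\bx))\ge0$. On each circle in direction $j$, the function $u_j$ has a zero and has derivative at least $-\kappa$. Hence $|u_j|\le2\pi\kappa$.

Let $\mathcal{L}=\frac12\Delta+(\nabla u-\bff)\cdot\nabla$. Differentiating \eqref{eq:hj} twice gives
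\[
(\partial_t-\mathcal{L})u_{kk}=\sum_ju_{kj}^2-2\sum_j(\partial_kf_j)u_{kj}-\sum_j(\partial_k^2f_j)u_j+\partial_k^2c_A\ge\tfrac12u_{kk}^2-C\kappa-C .
\]
Here we used Young's inequality and the fact that at most $2r+1$ components of $\bff$ depend on $x_k$. The function $\kappa$ is locally Lipschitz on $(0,\infty)$, and $\mathcal{L}u_{kk}\ge0$ at a maximizing pair $(k,\bx)$. So, for almost every $t$,
\[
\kappa'\le-\tfrac12\kappa^2+C\kappa+C\le-\tfrac14\kappa^2+C' .
\]
Compare with the supersolution $4/(t-t_0)+2\sqrt{C'}$ and let $t_0\downarrow0$. This gives $\kappa(t)\le4/t+C$, which proves \eqref{eq:grad} for $t\ge1$.

For $t\le1$, start \eqref{eq:aux} from two points that differ only at site $j$, with the same noise. Summing \eqref{eq:cone2} over all sites, with $D^c=\{j\}$, shows that $u(t,\cdot)$ oscillates by at most $C$ in direction $j$. Taylor's formula then gives $hu_j-\kappa h^2/2\le C$ for all real $h$. Thus $u_j^2\le C\kappa\le C/t$.

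\paragraph{Step 2: the identity.}
We have $\E[G_A\mid\mathcal{F}_s]=v_A(t-s,\bY_s)\exp\int_0^sc_A$, where $(\mathcal{F}_s)$ is the Brownian filtration. By Girsanov's theorem,
\begin{equation}\label{eq:girs}
\widetilde\bW_s=\bW_s-\int_0^s\nabla u(t-s',\bY_{s'})\,ds',\qquad0\le s\le\delta,
\end{equation}
is a Brownian motion under $\Q_A$. Differentiating \eqref{eq:hj} once gives $(\partial_t-\mathcal{L})u_i=-\partial_i\bff\cdot\nabla u+\partial_ic$, since $\partial_ic_A=\partial_ic$. It\^o's formula for $(1-s/\delta)u_i(t-s,\bY_s)$ under $\Q_A$ yields
\[
u_i(t,\bx)=\Q_A\Bigl[\int_0^\delta\Bigl\{\frac{u_i}\delta+\Bigl(1-\frac s\delta\Bigr)\bigl(-\partial_i\bff\cdot\nabla u+\partial_ic\bigr)\Bigr\}(t-s,\bY_s)\,ds\Bigr].
\]
By \eqref{eq:girs}, the right side is $\Q_A[H_i]$.

\paragraph{Step 3: the second moment.}
By \eqref{eq:grad}, each component of the drift in \eqref{eq:girs} is bounded by $C\delta^{-1/2}$. So for an adapted process $\mathbf{h}$ with $\sum_j|h_j|\le b$, where $b$ is deterministic,
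\begin{equation}\label{eq:stoch}
\Bigl\|\int_0^\delta\mathbf{h}\cdot d\bW\Bigr\|_{L^2(\Q_A)}\le Cb\sqrt\delta .
\end{equation}
The first two terms of \eqref{eq:weight} have this form with $b=C/\delta$, and the last is bounded by $C$. \qed

\medskip
The same estimates control the window approximation.

\begin{lemma}\label{lem:window}
If $A$ contains all sites within distance $r$ of $i$ and \eqref{eq:ell} holds, then
\[
\Q_A^\ell[(H_i^\ell)^2]\le C/\delta,\qquad
\bigl|\Q_A^\ell[H_i^\ell]-\partial_i\log v_A(t,\bx)\bigr|\le C\delta^{-1/2}e^{-\alpha\ell/2}.
\]
\end{lemma}

\begin{proof}
The integrands in \eqref{eq:weight} are Lipschitz functions of the coordinates within distance $2r$ of $i$. By \eqref{eq:cone}, these coordinates of $\bY$ and $\bY^{[i]}$ differ by at most $Ce^{-\ell}$ on $[0,\delta]$. Hence \eqref{eq:stoch} gives $\|H_i-H_i^\ell\|_{L^2(\Q_A)}\le Ce^{-\ell}$. By \eqref{eq:trunc}, $|d\Q_A^\ell/d\Q_A-1|\le Ce^{-\alpha\ell/2}$. Both claims now follow from Proposition~\ref{prop:weight}.
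\end{proof}

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

An arc $I$ has at most two sites at each distance from $I^c$. Therefore
\begin{equation}\label{eq:sum}
\sum_{j\in I}\min\{1,e^{\alpha(a\tau+r-\dist(j,I^c))}\}\le C(1+\tau).
\end{equation}

(a) By \eqref{eq:trunc}, $G_I$ and $G_I^\ell$ agree within a factor $e$ for every noise path. It suffices to bound the change in $\log G_I$ when $\eta_j$ is set to zero outside $I$. The two solutions of \eqref{eq:aux} agree up to time $t-\tau$. After that time, Lemma~\ref{lem:cone} applies with $D=I$ and $T=\tau$.

In the divergence-free case $\phi_j=V_j(\bY_t)$, and by \eqref{eq:sum} the change is at most $C(1+\tau)\le C(1+\log\ell)$. Otherwise the time integral adds a factor $1+t$, and the change is at most $C(1+t)^2$. The claim for one site follows from $|\phi_j|\le C\Lambda_t$.

(b) If $\tau=t$, there is no early noise, and $\E_{\eta_I}[\bar G_I]$ is deterministic. Otherwise $\bff$ is divergence-free and $\tau=4\log\ell\ge2$. Let $\by=\bY_{t-\tau}$, which is a function of the early noise.

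Define $\bY'$ on $[t-\tau,t]$ as follows. Its coordinates in $I$ start at $\by_I$ and solve \eqref{eq:aux} with $\bff^I$ in place of $\bff$ and with noise $\eta_I$. Its other coordinates are zero. Lemma~\ref{lem:cone} applies to $\bY$ and $\bY'$ with $D=\{k:\dist(k,I^c)>r\}$. By \eqref{eq:sum} and part (a),
\[
\bar G_I\asymp G_I\asymp g(\bY'_{t,I}),\qquad\text{where } g(\mathbf{z})=\exp\sum_{j\in I}V_j(\mathbf{z},\mathbf{0})\text{ for }\mathbf{z}\in\T^I .
\]
Integrating over $\eta_I$ gives $\E_{\eta_I}[\bar G_I]\asymp v(\tau,\by_I)$, with $v$ the deterministic function of Lemma~\ref{lem:mix}. That lemma gives
\[
\osc\log v(\tau,\cdot)\le C\ell\,(\log\ell)\,\ell^{-2}\le C.
\]
We may therefore take $z_I=v(\tau,\mathbf{0})$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mse}}\label{app:main}

We first verify the hypothesis of Lemma~\ref{lem:smc}, for both the full and the local sweep. It is enough to show that each $h_k$ is $\asymp$ a deterministic number, and then to take $C_1$ large.

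For $k=n+1$, Proposition~\ref{prop:cut}(a) gives $h_k=\Gamma_{n+1}/\Gamma_n\asymp1$. For $k\le n$ put $J=\{k+1,\dots,n\}$. Applying Proposition~\ref{prop:cut}(a) to $\{1,\dots,k-1\}$, $\{k\}$ and $J$ gives $\Gamma_{n+1}\asymp\Gamma_{k-1}\bar G_J$. Thus
\[
h_k\asymp\E[\bar G_J\mid\zeta_1,\dots,\zeta_k].
\]
The conditioning does not involve $\eta_J$. If $|J|\le4\ell$, Proposition~\ref{prop:cut}(b) gives $h_k\asymp z_J$.

If $|J|>4\ell$, split $J$ into consecutive arcs $J_1,J_2,J_3$ with $|J_1|=|J_3|=2\ell$. Then $\bar G_J\asymp\bar G_{J_1}\bar G_{J_2}\bar G_{J_3}$. By \eqref{eq:dep}, $\eta_{J_1}$ and $\eta_{J_3}$ occur only in their own factors. Integrating them first gives
\[
h_k\asymp z_{J_1}z_{J_3}\,\E[\bar G_{J_2}\mid\zeta_1,\dots,\zeta_k].
\]
The cyclic distance from $J_2$ to $\{1,\dots,k\}$ exceeds $2\ell$. By \eqref{eq:dep}, $\bar G_{J_2}$ is independent of $\zeta_1,\dots,\zeta_k$, so the right side is deterministic.

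For the full sweep, Lemma~\ref{lem:smc} and Proposition~\ref{prop:weight} with $A=\Z_d$ now give \eqref{eq:rep} and \eqref{eq:mom}. Corollary~\ref{cor:mse} follows from Lemma~\ref{lem:ratio}.

It remains to count the cost. One window costs at most $C\ell(1+t)\le C\ell^2$. For $k\le n$, the ratio $g_k$ involves only the windows centered within distance $\ell$ of $k$, since all other terms cancel. The last stage needs $O(n)$ windows per particle and, in the full sweep, one solution of \eqref{eq:aux}. Resampling takes $O(N)$ operations per stage. Paths are stored once and passed by reference, with $O(\ell)$ references in use per particle before the last stage. Either sweep therefore costs at most
\begin{equation}\label{eq:cost}
CNn\ell^3\le CK_\ell\,n^2\ell^3 .
\end{equation}
Take $n=d$ and $\ell=\lceil C_0(1+t+\log d)\rceil$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

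Write $D_\rho=\{j:|j-i|\le\rho\}$.

\paragraph{Step 1: a Doeblin contraction.}
Let $2m+1\le d$. Let $A,A'$ be arcs that contain $D_m$ and satisfy \eqref{eq:ell} with the same $\ell$. Let $\rho\ge\ell$ be an integer with $\rho+5\ell\le m$. Denote the noise on $D_\rho$ by $\omega$, and the noise outside $D_{\rho+4\ell}$ by $\omega'$.

Only the terms $\phi_j^\ell$ with $j\in D_{\rho+5\ell}$ involve the noise on $D_{\rho+4\ell}$. So under both $\Q_A^\ell$ and $\Q_{A'}^\ell$, the conditional law of $\omega$ given $\omega'$ has density, with respect to Wiener measure, proportional to
\[
Z(\omega,\omega')=\E\bigl[G^\ell_{D_{\rho+5\ell}}\mid\omega,\omega'\bigr].
\]
This depends on $\omega'$ only through the sites in $D_{\rho+6\ell}$.

Partition $D_{\rho+5\ell}$ into five arcs: the center $I_0=D_{\rho+\ell}$, the two adjacent arcs $I_\pm$ of $2\ell$ sites each, and the two outer arcs $O_\pm$ of $2\ell$ sites each. Apply Proposition~\ref{prop:cut}(a) to all five. The variables $\eta_{I_\pm}$ belong to neither $\omega$ nor $\omega'$, so we can integrate them by Proposition~\ref{prop:cut}(b). This gives
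\[
Z(\omega,\omega')\asymp z_{I_+}z_{I_-}\,\E\bigl[\bar G_{I_0}\,\bar G_{O_+}\bar G_{O_-}\mid\omega,\omega'\bigr].
\]
By \eqref{eq:dep}, $\bar G_{I_0}$ uses only sites in $D_{\rho+2\ell}$, while $\bar G_{O_+}\bar G_{O_-}$ uses only sites outside it. The right side is therefore a product $Z_1(\omega)Z_2(\omega')$.

Enlarge $C_1$ if necessary; this fixes its value. The conditional density of $\omega$ is then at least $K_\ell^{-1}Z_1(\omega)/\E[Z_1]$ for every $\omega'$. Consequently, a bounded function $\psi$ of the noise on $D_\rho$ has the same conditional expectation $\psi'$ given $\omega'$ under both measures. The function $\psi'$ depends only on the noise on $D_{\rho+6\ell}$, and $\osc\psi'\le(1-K_\ell^{-1})\osc\psi$.

Apply this successively with $\rho=\ell,7\ell,13\ell,\dots$, which is possible $\lfloor m/(6\ell)\rfloor$ times. For bounded $\psi$ depending on the noise on $D_\ell$, we obtain
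\begin{equation}\label{eq:tv}
\bigl|\Q_A^\ell[\psi]-\Q_{A'}^\ell[\psi]\bigr|\le(1-K_\ell^{-1})^{\lfloor m/(6\ell)\rfloor}\osc\psi .
\end{equation}

\paragraph{Step 2: summation over scales.}
We have $\log|A(\ell+1)|\le C(\Lambda_t+\log\ell)$. So if $C_2$ is large, every $\ell\ge C_2(t+\Lambda_t)$ satisfies \eqref{eq:ell} for both $A(\ell)$ and $A(\ell+1)$. Put $\theta_\ell=\partial_i\log v_{A(\ell)}(t,\bx)$.

If $A(\ell)=\Z_d$, then $\theta_\ell=\theta_{\ell+1}=s_i(t,\bx)$. Otherwise use \eqref{eq:tv} with $m=m_\ell$. The laws $\nu,\nu'$ of the noise on $D_\ell$ under $\Q^\ell_{A(\ell)}$ and $\Q^\ell_{A(\ell+1)}$ are then within $e^{-\ell}$ in total variation. By the Cauchy--Schwarz inequality and the first bound of Lemma~\ref{lem:window},
\[
\bigl|\nu[H_i^\ell]-\nu'[H_i^\ell]\bigr|\le\bigl(2e^{-\ell}\,(\nu+\nu')[(H_i^\ell)^2]\bigr)^{1/2}\le C\delta^{-1/2}e^{-\ell/2}.
\]
The second bound of Lemma~\ref{lem:window}, for both arcs, now gives $|\theta_\ell-\theta_{\ell+1}|\le C\delta^{-1/2}e^{-\alpha\ell/2}$. The sequence $\theta_\ell$ eventually equals $s_i(t,\bx)$. Sum the geometric series, and use Lemma~\ref{lem:window} once more to replace $\theta_\ell$ by $s_i^\ell$. \qed

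\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

By \eqref{eq:grad} we may assume $t\ge3$, so that $\delta=1/2$. Take $\ell=\lceil C_2(t+1)+t/\alpha\rceil$ and
\[
I=\{j:|j-i|\le m_\ell+\ell+r\}.
\]
Since $\Lambda_t=1$, we have $|I|\le Ct^C$.

Extend $\bff^I$ by zero components outside $I$. This is a divergence-free drift on $\T^d$ satisfying (A1). It agrees with $\bff$ at every site of every window centered in $A(\ell)$, so it gives the same value of $s_i^\ell$. Let $\tilde v$, $\widetilde\bY$ and $\widetilde H_i$ denote $v_{A(\ell)}$, $\bY$ and $H_i$ for this drift. Proposition~\ref{prop:local} for $\bff$ and Lemma~\ref{lem:window} for $\bff^I$ give
\[
|s_i(t,\bx)-\partial_i\log\tilde v(t,\bx)|\le Ce^{-t/2}.
\]

The function $\tilde v$ depends only on $\bx_I$ and satisfies the hypotheses of Lemma~\ref{lem:mix}. Hence
\[
w:=\osc\log\tilde v(t-\delta,\cdot)\le Ct^Ce^{-t/2}.
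\]
By the Markov property and Proposition~\ref{prop:weight},
\[
\tilde v(t,\bx)=\E[\tilde v(t-\delta,\widetilde\bY_\delta)],\qquad
\partial_i\tilde v(t,\bx)=\E[\tilde v(t-\delta,\widetilde\bY_\delta)\widetilde H_i].
\]
Since $c=0$, the weight is an It\^o integral with $\E[\widetilde H_i]=0$ and $\E[\widetilde H_i^2]\le C$. Subtracting $\min\tilde v(t-\delta,\cdot)$ inside the second expectation gives $|\partial_i\log\tilde v(t,\bx)|\le C(e^w-1)$. For $w\le1$ this is at most $Cw$. For $w>1$, the bound $|\partial_i\log\tilde v|\le Cw$ follows from \eqref{eq:grad}. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Take $\ell=\lceil C_3(t+\Lambda_t+\log(e/\varepsilon))\rceil$. For large $C_3$, Proposition~\ref{prop:local} gives
\[
|s_i(t,\bx)-s_i^\ell|\le\tfrac12\varepsilon(1\wedge t)^{-1/2}.
\]
Run $M$ independent local sweeps on $A(\ell)$. The hypothesis of Lemma~\ref{lem:smc} was verified in Appendix~\ref{app:main}. By Lemmas~\ref{lem:smc} and~\ref{lem:window}, the output satisfies the hypotheses of Lemma~\ref{lem:ratio} with $\theta=s_i^\ell$ and $B^2=C/(1\wedge t)$. With $M=\lceil C\varepsilon^{-2}\rceil$, the projected ratio is within $\frac12\varepsilon(1\wedge t)^{-1/2}$ of $s_i^\ell$ in $L^2$. This proves the error bound.

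Since $|A(\ell)|\le13\ell^2K_\ell$, \eqref{eq:cost} bounds the total cost by
\[
CMK_\ell^3\ell^7\le e^{C\Lambda_t}\ell^C\varepsilon^{-2}.
\]
If $\bff$ is not divergence-free, then $\ell\le C\Lambda_t\log(e/\varepsilon)$, and the claim follows.

Now let $\bff$ be divergence-free. By Theorem~\ref{thm:decay} there is $C_4\ge1$ such that $|s_i(t,\bx)|\le\varepsilon$ whenever $t\ge C_4\log(e/\varepsilon)$. For such $t$ we return zero instead. For all smaller $t$ we have $\ell\le C\log(e/\varepsilon)$, and the claim follows again. \qed

\subsection{Proofs of Corollary~\ref{cor:mix} and Proposition~\ref{prop:lower}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $p_0=\sum_kw_kp_0^{k}$, and let $(\widehat G_k,\widehat\bH_k)$ be the output of a full sweep for $p_0^k$. Put
\[
\widehat G=\sum_kw_k\widehat G_k,\qquad \widehat\bH=\widehat G^{-1}\sum_kw_k\widehat G_k\widehat\bH_k .
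\]
Linearity gives \eqref{eq:rep}, Minkowski's inequality gives \eqref{eq:mom}, and Lemma~\ref{lem:ratio} applies as before. The score of the mixture is a convex combination of the component scores, so Theorem~\ref{thm:decay} persists. For the last claim, return zero if $t\ge C_4\log(e/\varepsilon)$, and otherwise use $M=\lceil C\varepsilon^{-2}\rceil$ copies of $(\widehat G,\widehat\bH)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $W$ be a standard normal variable. Its wrapped density is bounded below, so there is an absolute $\lambda>0$ with $\E[e^{\lambda(\cos(W-z)-1/2)}]\ge2$ for all $z\in\T$. For a sign $\pm$ and $\mathbf{z}\in\T^{d-1}$, put
\[
g(\by)=(2\pm\sin y_1)\exp\Bigl(\lambda\sum_{j=2}^d\bigl(\cos(y_j-z_j)-\tfrac12\bigr)\Bigr),\qquad p_0=Z^{-1}\max(1,g).
\]
The normalizing constant $Z$ depends on neither the sign nor $\mathbf{z}$, and $\log p_0$ is $\max(1,\lambda)$-Lipschitz in each coordinate.

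Let $P=e^{\Delta/2}$. Then $Pg(\mathbf{0})=2b$ and $\partial_1Pg(\mathbf{0})=\pm e^{-1/2}b$ for some $b\ge2^{d-1}$. The function $\max(1,g)-g$ takes values in $[0,1]$, so it changes each of these two numbers by at most one. Hence $\pm s_1(1,\mathbf{0})\ge1/4$ for large $d$.

Choose the sign and $\mathbf{z}$ uniformly and independently. By Hoeffding's inequality there is an absolute $\gamma>0$ such that, for large $d$ and each fixed $\by$, the probability that $g(\by)>1$ for either sign is at most $e^{-2\gamma d}$. Fix the random seed of the algorithm, and consider the queries it makes when every answer is $1/Z$. With probability at least $1/2$ over $\mathbf{z}$, all these answers are correct for both signs. The output then does not depend on the sign. So the error is at least $1/4$ with probability at least $1/4$, and the average mean squared error is at least $1/64$.
\end{proof}

\end{document}
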